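\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\Bop}{\mathsf{B}}
\newcommand{\Aop}{\mathsf{A}}
\newcommand{\eps}{\varepsilon^\star}
\DeclareMathOperator{\artanh}{artanh}

\title{The Minimax Rate of Dual Calibration\\ for Safe Inference-Time Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A budget on the expected cost of a KL-regularized language model policy can be enforced with one Lagrange multiplier, calibrated from $N$ prompts and $K$ scored responses per prompt. The guarantee of Chittepu et al.\ for this step has order $\sqrt{\log(N/\delta)/N}+M^2/\sqrt K$, where $M$ bounds the ratio of Gibbs weights. We determine the optimal rate. With $n=N/\log(1/\delta)$, it is
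\[
\frac1{\sqrt n}+\Bigl(\frac{\sqrt M-1}{\sqrt M+1}\Bigr)^{J},
\qquad
J=\max\Bigl\{j\le K:\ n\tbinom{2K}{K+j}\ge\tbinom{2K}{K}\Bigr\}.
\]
For the error in meeting the budget, our upper and lower bounds agree up to absolute constants, jointly in $n$, $K$ and $M$, under mild conditions on the search interval. For the error in the multiplier, they agree up to a condition number of the dual. When $M\ge\log^2 n$, the rate is $n^{-1/2}+\exp(-2\sqrt{K\log n/M})$, so the parametric rate sets in at $K\approx\frac M4\log n$. Calibration is possible even with $K\ll M$, when a prompt's most important response is usually never sampled.
\end{abstract}

\section{Introduction}

Safe RLHF \citep{dai} asks for a policy that earns high reward, stays near a reference model, and keeps its expected cost within a budget. The solution tilts the reference model by a reward-minus-cost score, so only the multiplier $\lambda^\star$ on the cost has to be learned \citep{huang}. Lagrangian Reward Augmentation (LARA) \citep{lara} uses this at inference time. It draws $K$ responses for each of $N$ prompts, minimizes the empirical dual, and gives the resulting score to a decoder.

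The main theorem of \citet{lara} bounds the calibration error by terms in $N$ plus a term of order $M^2/\sqrt K$. Here $M$ is the largest possible ratio of two Gibbs weights, and it is exponential in the inverse KL coefficient. Known results on importance sampling reduce the second term to $M/K$ \citep{agapiou}, and resampling makes it decay geometrically in $K/M$ \citep{cardoso}. All of these bounds need $K\gtrsim M$. They also treat the two sample sizes separately, so they cannot say whether more prompts can replace responses, or how few responses would be enough.

We answer these questions by finding the minimax rate. Calibration needs only the \emph{average} tilted cost over prompts. We may therefore use per-prompt estimates that are very noisy but almost unbiased, and let the average remove the noise. The best balance is governed by an integer $J$, the number of Chebyshev moments of a binomial mixture that the sample can resolve.

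We make four contributions. First, we give an estimator whose error has order $n^{-1/2}+((\sqrt M-1)/(\sqrt M+1))^J$, using the same data and assumptions as LARA. Second, we prove a matching lower bound. No logarithmic factor is lost, and no constant is lost in the exponent. Third, we show that ordinary binary search attains this accuracy although our estimated dual derivative need not be monotone. The guarantee on the budget needs no strong convexity. Fourth, we deduce that the number of responses per prompt needed for accuracy $\alpha$ has exact order $\sqrt M\log(1/\alpha)+M\log^2(1/\alpha)/\log n$.

\section{Background}

\subsection{Safe RLHF and Its Dual}

Let $D_x$ be the prompt distribution and $\pref$ the reference policy. The reward and cost satisfy $|r|\le R$ and $|c|\le C$. Given $\beta>0$ and a budget $\tau\in[-C,C]$, the goal is to maximize $\E_\pi r-\beta\,\E_x D_{\mathrm{KL}}(\pi(\cdot\mid x)\|\pref(\cdot\mid x))$ subject to $\E_\pi c\le\tau$. The Gibbs policy and the dual objective are
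\[
\pi_\lambda^\star(y\mid x)\propto\pref(y\mid x)\,e^{(r(x,y)-\lambda c(x,y))/\beta},
\qquad
g(\lambda)=\beta\,\E_{x}\log\E_{y\sim\pref(\cdot\mid x)}e^{(r-\lambda c)/\beta}+\lambda\tau .
\]
Write $\bar c_\lambda(x)$ for the mean cost under $\pi^\star_\lambda(\cdot\mid x)$. Differentiation gives $g'(\lambda)=\tau-\E_x\bar c_\lambda(x)$ and $g''(\lambda)=\beta^{-1}\E_x\operatorname{Var}_{\pi^\star_\lambda(\cdot\mid x)}(c)$ \citep[Theorem 1 and Lemma 2]{lara}. Likewise, $g'''$ is $-\beta^{-2}$ times the average third central moment of $c$. Hence
\begin{equation}\label{eq:geom}
0\le g''\le C^2/\beta,\qquad |g'''|\le (2C/\beta)\,g''.
\end{equation}

\subsection{The Existing Finite-Sample Guarantee}

Fix $I=[0,\Lambda]$ and let $M_0=e^{2(R+\Lambda C)/\beta}$. Draw i.i.d.\ prompts $X_1,\dots,X_N$ from $D_x$ and, for each, i.i.d.\ responses $Y_{i,1},\dots,Y_{i,K}$ from $\pref(\cdot\mid X_i)$. The plug-in estimator $\widehat\lambda_{\rm plug}$ replaces both expectations in $g$ by sample means and minimizes over $I$. Suppose that $g''\ge\mu>0$ on $I$ and that the minimizer $\lambda^\star$ is interior. Theorem 3 of \citet{lara} states that, with probability at least $1-\delta$,
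\begin{equation}\label{eq:old}
|\widehat\lambda_{\rm plug}-\lambda^\star|\le\frac C\mu\left(2\sqrt{\frac{2\log(2(N+1)/\delta)}{N}}+\frac{C\Lambda}{\beta N}+\frac{M_0+M_0^2/2}{\sqrt K}\right),
\end{equation}
provided the right side is below $\min\{\lambda^\star,\Lambda-\lambda^\star\}$.

\subsection{Binomial Mixtures}

Our problem will reduce to observing $N$ counts $S_i\sim\mathrm{Bin}(K,p_i)$, where the $p_i$ follow an unknown law. \citet{tian} and \citet{vinayak} showed that such data resolve polynomials of degree roughly $\min\{K,\sqrt{K\log N}\}$. We borrow from the latter the idea of writing Chebyshev polynomials in the Bernstein basis. Our error is exponential in the degree, however, so knowing the degree up to a constant factor does not determine the rate. Appendix~\ref{app:related} discusses further work.

\section{Method: Polynomial Dual Calibration}

Section~\ref{sec:model} reduces each prompt to a binomial count and builds the estimator. Section~\ref{sec:theory} states its guarantee and the lower bound. Throughout, $\lesssim$ and $\asymp$ hide only absolute constants.

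\subsection{Model and Estimation}\label{sec:model}

Fix $R,C,\Lambda,\beta$. For $\mu\ge0$, let $\mathcal P_\mu$ be the set of instances $(D_x,\pref,r,c,\tau)$ with $|r|\le R$, $|c|\le C$, $g''\ge\mu$ on $I$, and a minimizer $\lambda^\star\in(0,\Lambda)$. For $\mu>0$ this is the class covered by \eqref{eq:old}. A \emph{calibration rule} is a possibly randomized map from $\tau$ and the $N\times K$ table of scores $(r,c)(X_i,Y_{i,k})$ to $I$. It may depend on $R,C,\Lambda,\beta,\mu$ and $\delta$. The plug-in estimator is one such rule.

We take $K\ge1$ and $\delta\in(0,1/8]$, and assume $n:=N/\log(1/\delta)\ge8$. Define
\begin{equation}\label{eq:defs}
M:=\max\{M_0,4\},\qquad
\eta:=\log\frac{\sqrt M+1}{\sqrt M-1},\qquad
\sigma_j^2:=\binom{2K}{K+j}\Big/\binom{2K}{K},
\end{equation}
and
\begin{equation}\label{eq:rate}
J:=\max\{0\le j\le K:\sigma_j^2\ge1/n\},\qquad \eps:=n^{-1/2}+e^{-\eta J}.
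\end{equation}

For $\lambda\in I$, the normalized weight
\[
w_{i,k}=\exp\bigl((r(X_i,Y_{i,k})-\lambda c(X_i,Y_{i,k})-R-\Lambda C)/\beta\bigr)
\]
lies in $[1/M,1]$. We round it at random to an endpoint of this interval. With independent uniform variables $U_{i,k}$ on $[0,1]$, set
\begin{equation}\label{eq:round}
\xi_{i,k}:=\mathbf 1\Bigl\{U_{i,k}\le\frac{Mw_{i,k}-1}{M-1}\Bigr\},\qquad S_i:=\sum_{k=1}^K\xi_{i,k}.
\end{equation}
Let $\widetilde c_{i,1}$ and $\widetilde c_{i,0}$ be the average costs of the responses with $\xi_{i,k}=1$ and $\xi_{i,k}=0$, where an empty average is zero. For $h:\{0,\dots,K\}\to\mathbb R$ with $h(0)=0$ and $h(K)=1$, we estimate the tilted cost and the dual derivative by
\begin{equation}\label{eq:est}
\widehat c_i(\lambda):=h(S_i)\,\widetilde c_{i,1}+(1-h(S_i))\,\widetilde c_{i,0},\qquad
\widehat\psi(\lambda):=\tau-\frac1N\sum_{i=1}^N\widehat c_i(\lambda).
\end{equation}
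The values of $h$ may lie far outside $[0,1]$. Its quality is measured through two functions on $[0,1]$:
\[
\Bop h(p):=\sum_{k=0}^Kh(k)\binom Kkp^k(1-p)^{K-k},\qquad f(p):=\frac{Mp}{1+(M-1)p}.
\]

\begin{lemma}[Reduction to a binomial count]\label{lem:red}
For each $\lambda\in I$,
\[
\bigl|\E[\widehat c_i(\lambda)\mid X_i]-\bar c_\lambda(X_i)\bigr|\le2C\|\Bop h-f\|_\infty,
\qquad |\widehat c_i(\lambda)|\le C(1+2\|h\|_\infty).
\]
\end{lemma}

The proof is in Appendix~\ref{app:red}. The lemma suggests choosing $h$ to solve the convex program
\begin{equation}\label{eq:prog}
\min_{h:\ h(0)=0,\ h(K)=1}\ \|\Bop h-f\|_\infty+n^{-1/2}\|h\|_\infty .
\end{equation}
This program has $K-1$ variables and does not involve the data. Bounding its value is the main technical step.

\begin{theorem}[Bias--noise trade-off]\label{thm:approx}
The value of \eqref{eq:prog} is $\lesssim\eps$.
\end{theorem}

Appendix~\ref{app:approx} proves this by constructing an explicit $h$, which may be used in place of the minimizer. Algorithm~\ref{alg} gives the whole procedure. It does not use $\mu$.

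\begin{algorithm}[t]
\caption{Polynomial Dual Calibration}\label{alg}
\begin{algorithmic}[1]
\Require Score table, budget $\tau$, parameters $R,C,\Lambda,\beta,\delta$
\State Let $h$ solve \eqref{eq:prog}. Draw the variables $U_{i,k}$ once. Start from the interval $[0,\Lambda]$.
\While{the interval is longer than $\beta/(C\sqrt n)$}
\State Evaluate $\widehat\psi$ at the midpoint. Keep the left half if $\widehat\psi>0$, and the right half otherwise.
\EndWhile
\State Return the midpoint $\widehat\lambda$ and the score $r-\widehat\lambda c$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}\label{sec:theory}

We consider two losses. One is $|\widehat\lambda-\lambda^\star|$, as in \eqref{eq:old}. The other is the \emph{budget error} $|g'(\widehat\lambda)|$, the distance between $\tau$ and the expected cost of $\pi^\star_{\widehat\lambda}$. The budget error also controls the objective: the regularized reward of $\pi^\star_\lambda$ equals $g(\lambda)-\lambda g'(\lambda)$, which is at least the constrained optimum $g(\lambda^\star)$ minus $\Lambda|g'(\lambda)|$.

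\begin{theorem}[Finite-sample guarantee]\label{thm:upper}
There is an absolute constant $A$ for which Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] On every instance in $\mathcal P_\mu$ with $\mu>0$,
\[
\PP\bigl(|\widehat\lambda-\lambda^\star|\le AC\eps/\mu\bigr)\ge1-\delta .
\]
\item[(b)] If $\delta^2\log_2(\Lambda C/\beta)\le1/4$, then on every instance in $\mathcal P_0$,
\[
\PP\bigl(|g'(\widehat\lambda)|\le AC\eps\bigr)\ge1-\delta .
\]
\end{enumerate}
\end{theorem}

We always have $\eta J\ge\sqrt{K/M}$ (Appendix~\ref{app:approx}). So, up to the constant, part (a) improves \eqref{eq:old} in $N$, $K$ and $M$, and it drops the condition on the distance from $\lambda^\star$ to the boundary. The condition in (b) holds for every $\delta\le1/8$ when $\Lambda C/\beta\le2^{16}$. The proof is in Appendix~\ref{app:upper}.

\begin{theorem}[Lower bound]\label{thm:lower}
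There is an absolute constant $A'>0$ such that the following holds whenever $\Lambda C\ge\beta$ and $0\le\mu\le C/(3\Lambda)$. For every calibration rule $\widehat\lambda$,
\begin{enumerate}
\item[(a)] some instance in $\mathcal P_\mu$ has $\PP\bigl(|g'(\widehat\lambda)|\ge A'C\eps\bigr)>\delta$;
\item[(b)] if $\mu>0$, some instance in $\mathcal P_\mu$ has
\[
\PP\left(|\widehat\lambda-\lambda^\star|\ge A'\Bigl[\frac\beta C\,\eps+\min\Bigl\{\Lambda,\frac{C}{\mu\sqrt n}\Bigr\}\Bigr]\right)>\delta .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The restriction on $\mu$ costs only a constant factor, because $\mathcal P_\mu$ is empty for $\mu>2C/\Lambda$.

Under the conditions of the two theorems, the minimax budget error at confidence $1-\delta$ is $\asymp C\eps$. For the multiplier, the bounds differ by at most a constant times $C^2/(\beta\mu)$, the ratio of the upper and lower bounds on $g''$. This ratio does not involve $N$, $K$, $\delta$ or $R$. When $e^{-\eta J}\lesssim n^{-1/2}$ this gap also closes, and the minimax error is $\asymp\min\{\Lambda,C/(\mu\sqrt n)\}$.

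\begin{corollary}[Explicit forms of the rate]\label{cor}
\leavevmode
\begin{enumerate}
\item[(i)] If $M\ge\log^2n$, then $\eps\asymp n^{-1/2}+\exp\bigl(-2\sqrt{K\log n/M}\bigr)$.
\item[(ii)] If $n\ge4^K$, then $\eps=n^{-1/2}+\bigl((\sqrt M-1)/(\sqrt M+1)\bigr)^K$.
\item[(iii)] If $0<\alpha\le1/4$ and $n\ge4/\alpha^2$, the least $K$ with $\eps\le\alpha$ satisfies
\[
K\asymp\sqrt M\,\log\frac1\alpha+\frac{M\log^2(1/\alpha)}{\log n}.
\]
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\section{Comparisons}

We report no experiments. We use the theorems to answer two questions:
\begin{enumerate}
\item Could a better analysis of the plug-in estimator give the same rate?
\item How far can prompts substitute for responses?
\end{enumerate}

\subsection{Comparison Against Existing Estimators}

The answer to the first question is no. When $M_0\ge4$, the plug-in derivative can have bias of order $C\min\{1,M/K\}$ for every $N$ (Appendix~\ref{app:cor}). Rejection sampling does better. It accepts a response with probability $w_{i,k}\ge1/M$, so its bias is $\lesssim Ce^{-K/M}$. Table~\ref{tab} lists the resulting requirements. Corollary~\ref{cor}(iii) shows that the order $M\log(1/\alpha)$ is optimal exactly when $\log n\asymp\log(1/\alpha)$. With more prompts it is too large, by a factor that can reach order $\sqrt M$.

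\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Method & Responses per prompt\\
\midrule
Plug-in, by the bound \eqref{eq:old} & $M^4/\alpha^2$\\
Plug-in, by its true worst-case bias & $M/\alpha$\\
Rejection sampling & $M\log(1/\alpha)$\\
Algorithm~\ref{alg} and the lower bound & $\sqrt M\log(1/\alpha)+M\log^2(1/\alpha)/\log n$\\
\bottomrule
\end{tabular}
\caption{Order of $K$ for which the $K$-dependent error in the dual derivative is $O(C\alpha)$, when $n\ge4/\alpha^2$.}
\label{tab}
\end{table}

\subsection{Trading Prompts for Responses}

As $n\to\infty$, we have $\eps\to0$ if and only if $K/\max\{\sqrt M,M/\log n\}\to\infty$. This allows $K=o(M)$. In that range, a response with reference probability $1/M$ can carry half of the Gibbs mass at its prompt and still be absent from almost every sample. Its contribution is recovered from the distribution of counts across prompts.

At the other end, suppose $M\ge\log^2n$. By Corollary~\ref{cor}(i), the parametric rate $n^{-1/2}$ holds if and only if $K\ge\frac M4(\log n-O(1))$.

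\section{Conclusion}

We have determined how accurately the safety multiplier can be calibrated from $N$ prompts and $K$ responses per prompt. One convex program and a binary search attain the optimal rate. Three limits should be noted. We have not found the exact dependence on $\mu$ of the term $e^{-\eta J}$ in the multiplier error. The lower bound concerns rules that see only the scores, so structure shared across prompt texts could circumvent it. Finally, like \eqref{eq:old}, our results concern the multiplier of the Gibbs policy and do not include the error of a decoder that approximates this policy.

\begin{thebibliography}{99}\small
\bibitem[Agapiou et al.(2017)]{agapiou} S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. Importance sampling: Intrinsic dimension and computational cost. \emph{Statistical Science}, 2017.
\bibitem[Ali(2026)]{ali} E. Ali. Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047, 2026.
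\bibitem[arXiv:2612.48663(2027)]{vote} Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates. arXiv:2612.48663, 2027.
\bibitem[Bach(2010)]{bach} F. Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 2010.
\bibitem[Butucea and Tsybakov(2008)]{butucea} C. Butucea and A. B. Tsybakov. Sharp optimality in density deconvolution with dominating bias. \emph{Theory of Probability and Its Applications}, 2008.
\bibitem[Cardoso et al.(2022)]{cardoso} G. Cardoso, S. Samsonov, A. Thin, E. Moulines, and J. Olsson. BR-SNIS: Bias reduced self-normalized importance sampling. arXiv:2207.06364, 2022.
\bibitem[Chittepu et al.(2026)]{lara} Y. Chittepu, A. Joshi, S. Chintala, and S. Niekum. Safe inference-time alignment via Lagrangian reward augmentation. arXiv:2607.02781, 2026.
\bibitem[Dai et al.(2024)]{dai} J. Dai et al. Safe RLHF: Safe reinforcement learning from human feedback. \emph{ICLR}, 2024.
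\bibitem[Diaconis et al.(2008)]{diaconis} P. Diaconis, K. Khare, and L. Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. \emph{Statistical Science}, 2008.
\bibitem[Dombrowski and Fricke(1975)]{dombrowski} J. Dombrowski and G. H. Fricke. The absolute continuity of phase operators. \emph{Transactions of the AMS}, 1975.
\bibitem[Favano et al.(2026)]{favano} A. Favano, M. Baniasadi, I. Zieder, L. Barletta, and A. Dytso. The binomial channel: On capacity, optimal inputs, and beta-binomial approximation. arXiv:2607.02683, 2026.
\bibitem[He and Kasiviswanathan(2023)]{he} L. He and S. P. Kasiviswanathan. Debiasing conditional stochastic optimization. arXiv:2304.10613, 2023.
\bibitem[Hu et al.(2019)]{hu} Y. Hu, X. Chen, and N. He. Sample complexity of sample average approximation for conditional stochastic optimization. arXiv:1905.11957, 2019.
\bibitem[Huang et al.(2024)]{huang} X. Huang et al. One-shot safety alignment for large language models via optimal dualization. arXiv:2405.19544, 2024.
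\bibitem[Jiao et al.(2015)]{jiao} J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Transactions on Information Theory}, 2015.
\bibitem[Latham and Moharrami(2026)]{latham} B. Latham and M. Moharrami. Offline constrained RLHF with multiple preference oracles. arXiv:2604.00200, 2026.
\bibitem[Lee and Kennedy(2026)]{lee} J. Lee and E. H. Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135, 2026.
\bibitem[Polyanskiy and Wu(2019)]{pw} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
\bibitem[Szeg\H{o}(1975)]{szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}. AMS, 4th edition, 1975.
\bibitem[Tian et al.(2017)]{tian} K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. \emph{NeurIPS}, 2017.
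\bibitem[Tsybakov(2009)]{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Vinayak et al.(2019)]{vinayak} R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553, 2019.
\bibitem[Wu and Yang(2016)]{wuyang} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 2016.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

The closed-form dual of constrained alignment appears in \citet{huang}. \citet{latham} study how errors in learned rewards pass through this dual, assuming exact expectations over prompts and responses. The sampling model and the theorem that we improve are due to \citet{lara}. The second inequality in \eqref{eq:geom} is the generalized self-concordance of \citet{bach}.

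Minimizing $g$ is a conditional stochastic optimization problem. \citet{hu} show that the plug-in bias is $O(1/K)$ for smooth outer functions, and \citet{he} reduce it by extrapolation. The plug-in derivative is a self-normalized importance sampling estimate. Its bias is bounded by \citet{agapiou} and reduced through iterated resampling by \citet{cardoso}. Fast decay in $K$ is therefore already known. Our contribution is the optimal joint dependence on $N$, $K$, $M$ and $\delta$.

Estimation by polynomial approximation, with lower bounds by moment matching, follows \citet{jiao} and \citet{wuyang}. \citet{pw} show that bias--variance programs like \eqref{eq:prog} are dual to two-point lower bounds for linear functionals of a mixing law. That principle does not evaluate the program, which is our task. Rates of the shape $\exp(-c\sqrt{\log n})$ are familiar from Gaussian deconvolution \citep{butucea}. Recent work on binomial mixtures treats smooth mixing densities \citep{lee} and threshold functionals \citep{vote}. The closest statistical result we know is that of \citet{ali}, who estimates a mean latent ratio in a Poisson mixture by Chebyshev approximation of the reciprocal. That paper finds the leading term of the logarithm of the risk, for a fixed range of intensities. We find the risk itself up to constants, uniformly in the range $M$.

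\citet{vinayak} bound the degree-$K$ Bernstein coefficients of the $j$th Chebyshev polynomial by $(K+1)e^{j^2/K}$. We need the exact exponential growth, and also a cancellation between degrees. We obtain both from a discrete form of Sonin's monotone energy argument \citep{szego,dombrowski}. The singular value decomposition of the beta-binomial channel in our lower bound is classical \citep{diaconis}; see \citet{favano} for a recent use of the arcsine case.

\section{Proof of Lemma~\ref{lem:red}}\label{app:red}

\begin{proof}
Condition on $X_i=x$ and drop the index $i$. Let $p=\PP(\xi_1=1)$ and $c_b=\E[c(x,Y_1)\mid\xi_1=b]$ for $b\in\{0,1\}$, with $c_b=0$ if the event is null. By \eqref{eq:round}, $\E[1+(M-1)\xi_1\mid Y_1]=Mw_1$. Therefore
\[
\bar c_\lambda(x)=\frac{\E[w_1c(x,Y_1)]}{\E w_1}=\frac{Mp\,c_1+(1-p)c_0}{1+(M-1)p}=f(p)c_1+(1-f(p))c_0 .
\]
Given $\xi_1,\dots,\xi_K$, a nonempty group average $\widetilde c_b$ has mean $c_b$. An empty group has coefficient zero in \eqref{eq:est}, since $h(0)=0$ and $h(K)=1$. As $S\sim\mathrm{Bin}(K,p)$, we get $\E\widehat c=\Bop h(p)c_1+(1-\Bop h(p))c_0$. The first claim follows from $|c_1-c_0|\le2C$. The second is immediate from \eqref{eq:est}.
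\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

We expand $f$ in Chebyshev polynomials and estimate each term separately. Low degrees are estimated without bias. For degrees near $J$, we accept a small bias in order to cancel the largest values of the unbiased estimator.

\begin{proof}
\textbf{Elementary estimates.}
Put $L:=\frac12\log n\ge1$ and $\ell_j:=\log(1/\sigma_j)$, so that $J=\max\{j\le K:\ell_j\le L\}$. Since $\sigma_{j+1}^2/\sigma_j^2=(K-j)/(K+j+1)$,
\begin{equation}\label{eq:ell}
\ell_j=\sum_{i=0}^{j-1}\artanh\frac{2i+1}{2K+1}.
\end{equation}
The function $\artanh(z)/z$ is increasing and at least $1$ on $(0,1)$. Also $\sum_{i<j}(2i+1)=j^2$, and $\ell_K=\frac12\log\binom{2K}K\le K$. So for $0\le j\le i\le K$ with $i\ge1$,
\begin{equation}\label{eq:ellb}
\ell_i-\ell_j\ge\frac{i^2-j^2}{2K+1},\qquad \ell_j\le\frac{j^2}{i^2}\,\ell_i,\qquad \frac{j^2}{2K+1}\le\ell_j\le\frac{j^2}K .
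\end{equation}
In particular $J\ge1$. If $J<K$, then $L<\ell_{J+1}\le4J^2/K$. Thus
\begin{equation}\label{eq:J}
J\le\sqrt{(2K+1)L},\qquad\text{and either } J=K\text{ or }J^2>KL/4 .
\end{equation}
Since $\eta=2\artanh(M^{-1/2})$, $M\ge4$, and $\artanh z\le z(1+z^2)$ on $[0,\frac12]$,
\begin{equation}\label{eq:eta}
\frac2{\sqrt M}\le\eta\le\frac2{\sqrt M}\Bigl(1+\frac1M\Bigr),\qquad \eta\le\log3,\qquad \eta\le\sinh\eta\le2\eta .
\end{equation}
These bounds give $\eta J\ge\sqrt{K/M}$.

\textbf{Chebyshev expansion.}
Write $p=\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, and let $T_j(p):=\cos j\theta$, a polynomial of degree $j$ in $p$. We have $1+(M-1)p=\frac{M-1}2(\cosh\eta-\cos\theta)$ and $\sinh\eta=2\sqrt M/(M-1)$. The Poisson kernel expansion gives
\begin{equation}\label{eq:cheb}
\frac{\sqrt M}{1+(M-1)p}=1+2\sum_{j\ge1}e^{-\eta j}T_j(p),\qquad
f=\frac{\sqrt M}{\sqrt M+1}-\sinh\eta\sum_{j\ge1}e^{-\eta j}T_j .
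\end{equation}
These identities hold for every $M>1$. For continuous $F$ on $[0,1]$, define
\[
\|F\|_{(n)}:=\inf_h\bigl\{\|\Bop h-F\|_\infty+e^{-L}\|h\|_\infty\bigr\},
\]
with no endpoint constraint on $h$. This is a seminorm, and $\|F\|_{(n)}\le\|F\|_\infty$. We will show that $\|f\|_{(n)}\lesssim\eps$.

\textbf{A three-term recurrence.}
For $|j|\le K$, let $G_j(z)=(1+z)^{K+j}(1-z)^{K-j}$ and $Q_j(k):=(-1)^k\,[z^{2k}]G_j\big/\binom Kk$. Taking real parts in
\[
e^{\mathrm ij\theta}=(\sqrt{1-p}+\mathrm i\sqrt p)^{K+j}(\sqrt{1-p}-\mathrm i\sqrt p)^{K-j}
\]
shows that $\Bop Q_j=T_j$. Dividing by $G_j$ verifies the identity
\[
(K-j)G_{j+1}+(K+j)G_{j-1}=2KG_j-2zG_j'\qquad(1\le j\le K),
\]
where the first term is absent for $j=K$. Fix $k$ and put
\[
m:=K-2k,\qquad u_j:=\sigma_jQ_j(k),\qquad a_j:=\sqrt{K(K+1)-j(j+1)},\qquad s:=\sqrt{K(K+1)-m^2}>0,
\]
with $u_{K+1}:=0$. Note that $a_j^2=(K-j)(K+j+1)$ and $a_{-1}=a_0>a_1>\dots>a_K=0$. Comparing coefficients of $z^{2k}$ gives
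\begin{equation}\label{eq:rec}
a_ju_{j+1}+a_{j-1}u_{j-1}=2mu_j\quad(1\le j\le K),\qquad u_0=1,\quad u_1=m/a_0 .
\end{equation}

\textbf{A monotone energy.}
Let $d_j:=a_ju_{j+1}-mu_j$ for $0\le j\le K$. Then $d_0=0$, and for $j\ge1$,
\begin{equation}\label{eq:d}
d_j=mu_j-a_{j-1}u_{j-1}=\tfrac12(a_ju_{j+1}-a_{j-1}u_{j-1}).
\end{equation}
We claim that
\begin{equation}\label{eq:sonin}
|d_j|\le s\ \text{ for all }j,\qquad |u_j|\le\sqrt2\ \text{ whenever } j(j+1)\le s^2/2 .
\end{equation}
Define $E_j:=d_j^2+(a_j^2-m^2)u_j^2$. For $j<K$, expanding the squares gives
\begin{equation}\label{eq:E}
E_j=a_j^2u_j^2-2ma_ju_ju_{j+1}+a_j^2u_{j+1}^2=d_{j+1}^2+(a_j^2-m^2)u_{j+1}^2\ge E_{j+1}.
\end{equation}
So $E_j\le E_0=s^2$. As $a_j^2-m^2=s^2-j(j+1)$, the second claim follows.

We prove the first claim by induction. Let $j<K$. If $a_j\ge|m|$, then \eqref{eq:E} gives $d_{j+1}^2\le E_j\le s^2$. Suppose instead that $a_j<|m|$. Then $|u_i|\ge|u_{i+1}|$ for $j\le i\le K$. Indeed, this is clear for $i=K$, and it passes from $i+1$ to $i$ because
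\[
a_i|u_i|\ge2|m||u_{i+1}|-a_{i+1}|u_{i+2}|\ge|m||u_{i+1}|\ge a_i|u_{i+1}|.
\]
Now \eqref{eq:E} gives $d_j^2-d_{j+1}^2=(m^2-a_j^2)(u_j^2-u_{j+1}^2)\ge0$, which completes the induction.

We will also use the following fact: if $j\ge1$ and $j(j+1)>s^2/2$, then $s<2j$.

\textbf{The unbiased estimator of $T_j$.}
We show that $a_{j-1}|u_j|\le2K+2j^2$ for $0\le j\le K$. If $j\le1$ or $j(j+1)\le s^2/2$, this follows from $|u_j|\le\sqrt2$ and $\sqrt2a_0\le2K$. Otherwise \eqref{eq:d}, \eqref{eq:sonin} and induction give
\[
a_{j-1}|u_j|\le a_{j-3}|u_{j-2}|+2s\le2K+2(j-2)^2+4j\le2K+2j^2 .
\]
For $j\le K/2$ we have $a_{j-1}^2\ge K^2/2$, so $|u_j|\lesssim1+j^2/K\lesssim1+\ell_j$. For $j>K/2$ we have $a_{j-1}^2\ge K$ and $K\le12\ell_j$, so $|u_j|\lesssim\ell_j^{3/2}$. These bounds are uniform in $k$. Taking $h=Q_j$ yields
\begin{equation}\label{eq:fwd}
\|T_j\|_{(n)}\lesssim(1+\ell_j)^{3/2}e^{\ell_j-L}\lesssim e^{1.1\ell_j-L}\qquad(0\le j\le K).
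\end{equation}

\textbf{Cancellation near the cutoff.}
Let $0\le j<i\le J-1$ with $i-j$ even. By \eqref{eq:d}, $u_{l-1}=(a_l/a_{l-1})u_{l+1}-2d_l/a_{l-1}$. Apply this for $l=j+1,j+3,\dots,i-1$, and let $\gamma\in[0,1]$ be the product of the ratios $a_l/a_{l-1}$. The number $\gamma$ does not depend on $k$. By \eqref{eq:sonin},
\[
|u_j-\gamma u_i|\le(i-j)s/a_i .
\]
If $i(i+1)\le s^2/2$, the left side is also at most $2\sqrt2$. Otherwise $s<2i$. So for every $k$,
\[
|u_j-\gamma u_i|\le3+2i(i-j)/a_i .
\]
Take $h=Q_j-\gamma(\sigma_i/\sigma_j)Q_i=(u_j-\gamma u_i)/\sigma_j$. Then $\|\Bop h-T_j\|_\infty\le\sigma_i/\sigma_j$. Since $i+1\le J$, we have $e^{-L}\le\sigma_{i+1}=\sigma_ia_i/(K+i+1)\le\sigma_i$. Using \eqref{eq:ellb},
\[
\|T_j\|_{(n)}\le\frac{\sigma_i}{\sigma_j}\Bigl(4+\frac{2i(i-j)}{K+1}\Bigr)\le4(1+\ell_i-\ell_j)\,e^{-(\ell_i-\ell_j)} .
\]
This also holds for $i=j$, because $\|T_j\|_{(n)}\le1$. Put $J_0:=J-2$ and choose $i\in\{J_0,J_0+1\}$ with the parity of $j$. We obtain
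\begin{equation}\label{eq:bwd}
\|T_j\|_{(n)}\lesssim e^{-0.9(\ell_{J_0}-\ell_j)}\qquad(0\le j\le J_0).
\end{equation}

\textbf{Combining the two bounds.}
If $J\le2$, then $\eps\ge1/9$ and $\|f\|_{(n)}\le1\lesssim\eps$. So assume $J_0\ge1$. For $0\le j\le J_0$ and $t=j/J_0$, we claim that
\begin{equation}\label{eq:comb}
\|T_j\|_{(n)}\lesssim\exp\Bigl(-L(1-t)-\frac L5\min\{t,1-t\}\Bigr).
\end{equation}
By \eqref{eq:ellb}, $\ell_j\le t^2\ell_{J_0}\le t^2L$. There are three cases.
\begin{itemize}
\item If $t\le\frac12$, the exponent in \eqref{eq:fwd} is at most $-L+0.55Lt\le-L+0.8Lt$.
\item If $t>\frac12$ and $1.1\ell_{J_0}\le L$, that exponent is at most $-L(1-t^2)\le-1.2L(1-t)$.
\item If $t>\frac12$ and $1.1\ell_{J_0}>L$, the exponent in \eqref{eq:bwd} is at most $-\frac9{11}L(1-t^2)\le-1.2L(1-t)$.
\end{itemize}
Each case gives \eqref{eq:comb}.

\textbf{Summing the series.}
The constant term of $f$ in \eqref{eq:cheb} has seminorm at most $e^{-L}$. The terms with $j>J_0$ have total supremum norm at most $e^{-\eta J_0}\sinh\eta/(e^\eta-1)\le e^{-H}$, where $H:=\eta J_0$. By \eqref{eq:comb}, the other terms contribute at most a constant times
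\[
\Sigma:=\eta\sum_{j=1}^{J_0}\exp\Bigl(-\frac{Hj}{J_0}-L\Bigl(1-\frac j{J_0}\Bigr)-\frac{L}{5J_0}\min\{j,J_0-j\}\Bigr).
\]
If $H\ge2L$, the exponent is at most $-L-\eta j/2$, and so $\Sigma\le2e^{-L}$. If $H<2L$, then
\[
\Sigma\le e^{-\min\{H,L\}}\cdot2\eta\,(1+5J_0/L)\le(2\eta+20)\,e^{-\min\{H,L\}} .
\]
Since $e^{-H}\le9e^{-\eta J}$, we conclude that $\|f\|_{(n)}\lesssim\eps$.

\textbf{Endpoint constraints.}
Let $h_0$ attain this bound, and put $b=\|\Bop h_0-f\|_\infty$. Evaluating at $p=0$ and $p=1$ gives $|h_0(0)|\le b$ and $|h_0(K)-1|\le b$. Then
\[
h(k):=h_0(k)-h_0(0)(1-k/K)-(h_0(K)-1)k/K
\]
is feasible for \eqref{eq:prog}, with $\|\Bop h-f\|_\infty\le2b$ and $\|h\|_\infty\le\|h_0\|_\infty+b$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We avoid uniform convergence in $\lambda$. The search is compared with a deterministic one, along which the probabilities of a wrong sign are summable.

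\begin{proof}
\textbf{Pointwise concentration.}
Let $\Delta:=2C\|\Bop h-f\|_\infty+3C(1+2\|h\|_\infty)/\sqrt n$. Theorem~\ref{thm:approx} gives $\Delta\lesssim C\eps$. For fixed $\lambda$, the $\widehat c_i(\lambda)$ are i.i.d. By Lemma~\ref{lem:red} and Hoeffding's inequality, for $z\ge1$ and either sign,
\begin{equation}\label{eq:tail}
\PP\bigl(\pm(\widehat\psi(\lambda)-g'(\lambda))\ge z\Delta\bigr)\le e^{-9z^2N/(2n)}\le\delta^{3z}.
\end{equation}

Let $\lambda_\infty$ be the limit of the binary search if it is never stopped. Then $|\widehat\lambda-\lambda_\infty|\le\beta/(C\sqrt n)$. By \eqref{eq:geom}, this is at most $C/(\mu\sqrt n)$ in (a), and $|g'(\widehat\lambda)-g'(\lambda_\infty)|\le C/\sqrt n$. It therefore suffices to bound by $\delta/2$ the probability that $\lambda_\infty>\lambda^\star+2\Delta/\mu$ in (a), and that $g'(\lambda_\infty)>2\Delta$ in (b). Deviations to the left are handled by the mirror-image argument. Both events are impossible if $g'(\Lambda)\le2\Delta$. So assume $g'(\Lambda)>2\Delta$, and fix $\lambda_+\in(\lambda^\star,\Lambda)$ with $g'(\lambda_+)=\Delta$.

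\textbf{A deterministic comparison search.}
Consider the binary search on $I$ that keeps the left half exactly when the midpoint exceeds $\lambda_+$. Let $\Lambda=b_0>b_1>\cdots$ be its distinct right endpoints. Its left endpoints never exceed $\lambda_+$, so
\begin{equation}\label{eq:halve}
0<b_{i+1}-\lambda_+\le\tfrac12(b_i-\lambda_+).
\end{equation}
Fix $q\ge0$ and suppose that $\widehat\psi(b_i)>0$ for $1\le i\le q$. Then $\lambda_\infty\le b_q$. Indeed, either the two searches agree until $b_q$ becomes an endpoint, or they first differ when the algorithm keeps the left half at a midpoint that is at most $\lambda_+$. The $b_i$ are deterministic and $g'(b_i)\ge\Delta$, so \eqref{eq:tail} gives
\begin{equation}\label{eq:path}
\PP(\lambda_\infty>b_q)\le\sum_{i=1}^q\delta^{3g'(b_i)/\Delta}.
\end{equation}

\textbf{Part (a).}
Let $q$ be the first index with $b_q-\lambda_+\le\Delta/\mu$. Then $b_q\le\lambda^\star+2\Delta/\mu$. For $i<q$, \eqref{eq:halve} and strong convexity give $g'(b_i)\ge(1+2^{q-1-i})\Delta\ge(1+q-i)\Delta$. So the sum in \eqref{eq:path} is at most $\sum_{l\ge1}\delta^{3l}\le\delta/2$.

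\textbf{Part (b).}
Let $q$ be the first index with $g'(b_q)\le2\Delta$. Call $i$ \emph{near} if $b_i-\lambda_+\le\beta/C$. By \eqref{eq:halve}, at most $\kappa:=\max\{0,\log_2(\Lambda C/\beta)\}$ indices $i\ge1$ are not near. Each of these, and the index $q$, contributes at most $\delta^3$ to \eqref{eq:path}.

By \eqref{eq:geom} and Gr\"onwall's inequality, $g''$ changes by a factor of at most $e$ over a distance $\beta/(2C)$. So for near $i$, the integral of $g''$ over the right half of $[\lambda_+,b_i]$ is at least $1/e$ times its integral over the left half. With \eqref{eq:halve}, this gives $g'(b_i)-\Delta\ge\frac43(g'(b_{i+1})-\Delta)$. Since $g'(b_{q-1})>2\Delta$, a near index $i=q-1-l$ satisfies
\[
g'(b_i)\ge\bigl(1+(4/3)^l\bigr)\Delta\ge(2+l/3)\Delta .
\]
These indices contribute at most $\sum_{l\ge0}\delta^{6+l}\le\delta^3$. The total is at most $(2+\kappa)\delta^3\le(\frac1{32}+\frac14)\delta\le\delta/2$.
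\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first construct two binomial mixtures that are hard to distinguish, and then embed them in $\mathcal P_\mu$. For a law $P$ on $[0,1]$, let $\bar P$ be the law of $S\sim\mathrm{Bin}(K,p)$ with $p\sim P$. We keep the notation of Appendix~\ref{app:approx}.

\begin{lemma}\label{lem:priors}
There are laws $P_0,P_1$ on $[0,1]$ with $P_1\le2P_0$ and $\chi^2(\bar P_1\|\bar P_0)\le1/(2n)$, such that $\Gamma:=\int f\,d(P_1-P_0)$ satisfies $\eps\lesssim\Gamma\le1/5$.
\end{lemma}

\begin{proof}
\textbf{The parametric case.}
Let $P_0$ be uniform on $\{0,1\}$, and obtain $P_1$ by moving mass $\Gamma\le1/(3\sqrt n)$ from $0$ to $1$. Then $\chi^2=4\Gamma^2\le1/(2n)$. The choice $\Gamma=1/(3\sqrt n)$ proves the lemma when $\eta J\ge L$. From now on, assume $\eta J<L$.

\textbf{A perturbation above the cutoff.}
Let $\nu$ be the $\mathrm{Beta}(\frac12,\frac12)$ law, under which $\theta$ is uniform on $[0,\pi]$. Put $W:=\lceil1/\eta\rceil$ and $V:=K/J\ge1$. The Fej\'er kernel $F:=\sum_{|l|<W}(1-|l|/W)\cos l\theta$ is a probability density with respect to $\nu$. So is $\rho(p):=\sqrt{1+V^2}/(1+V^2p)$, by \eqref{eq:cheb} with $1+V^2$ in place of $M$. Define
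\[
\varphi:=F\cdot\cos((J+W)\theta)=\sum_{j>J}z_jT_j,\qquad z_j:=\bigl(1-|j-J-W|/W\bigr)_+ .
\]
For an absolute constant $t\in(0,\frac15]$ to be chosen, set
\[
dP_0:=\tfrac12(F+\rho)\,d\nu,\qquad dP_1:=dP_0-t\varphi\,d\nu .
\]
Since $|\varphi|\le F$ and $\int\varphi\,d\nu=0$, the measure $P_1$ is a probability law, $P_1\le2P_0$, and $\Gamma\le t$. By \eqref{eq:cheb}, $\sum_jz_j=W$, and $1\le\eta W\le1+\log3$,
\[
\Gamma=\frac{t\sinh\eta}2\sum_jz_je^{-\eta j}\ge\frac{t\,\eta W}2\,e^{-\eta(J+2W)}\gtrsim te^{-\eta J}\ge\frac t2\,\eps .
\]
If $J=K$, then $\varphi$ is orthogonal to all polynomials of degree at most $K$. In that case $\bar P_1=\bar P_0$, and we are done. So let $J<K$. Then \eqref{eq:J} gives
\begin{equation}\label{eq:scales}
\frac{V^2}K=\frac VJ=\frac K{J^2}\le4,\qquad \frac1W\le\eta<\frac LJ\le\frac{4J}K .
\end{equation}

\textbf{Diagonalizing the channel.}
Let $\omega:=\bar\nu$, and let $\Aop\phi(k):=\E[\phi(p)\mid S=k]$ under the prior $\nu$. The operator $\Aop:L^2(\nu)\to L^2(\omega)$ is the adjoint of $\Bop$. The posterior is $\mathrm{Beta}(k+\frac12,K-k+\frac12)$. So $\Aop$ maps $p^j$ to a polynomial in $k$ of degree $j$ with leading coefficient $K!/(K+j)!$. Also, $\Bop$ maps $k(k-1)\cdots(k-j+1)$ to $p^jK!/(K-j)!$.

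Hence, for $j\le K$, the self-adjoint operator $\Bop\Aop$ preserves the polynomials of degree at most $j$ and multiplies the coefficient of $p^j$ by $\sigma_j^2$. The $T_j$ are the orthogonal polynomials of $\nu$, so $\Bop\Aop T_j=\sigma_j^2T_j$. As $\Bop$ is injective, $\Aop T_j=\sigma_j^2Q_j$. Viewing $u_j$ as a function of $k$, we obtain
\begin{equation}\label{eq:svd}
\Aop T_j=\sigma_ju_j,\qquad \langle u_i,u_j\rangle_\omega=\tfrac12\mathbf 1\{i=j\}\qquad(1\le i,j\le K).
\end{equation}
For $j>K$, orthogonality gives $\Aop T_j=0$, and we set $\sigma_j=0$. Put $y_j:=z_j\sigma_j\ge0$, which vanishes unless $J<j\le K$. Then $Y:=\Aop\varphi=\sum_jy_ju_j$.

\textbf{A weighted bound on the divergence.}
We have $\bar P_1-\bar P_0=-t\omega Y$ and $\bar P_0\ge\frac12\omega\,\Aop\rho$. By Jensen's inequality and \eqref{eq:scales},
\[
\Aop\rho(k)\ge\frac V{1+V^2(k+\frac12)/(K+1)}\ge\frac V{3+V^2k/K}.
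\]
Therefore
\begin{equation}\label{eq:chi}
\chi^2(\bar P_1\|\bar P_0)\le\frac{2t^2}V\sum_{k=0}^K\omega(k)\Bigl(3+\frac{V^2k}K\Bigr)Y(k)^2 .
\end{equation}
By \eqref{eq:svd} and \eqref{eq:rec}, $\sum_k\omega Y^2=\frac12\sum_jy_j^2$ and $\sum_k\omega\,(K-2k)Y^2=\frac12\sum_{j<K}a_jy_jy_{j+1}$. Since $a_j\ge\sqrt{K^2-j^2}\ge K-j^2/K$, it follows that
\begin{equation}\label{eq:dirichlet}
\sum_k\omega(k)\frac kKY(k)^2\le\frac18\sum_j(y_{j+1}-y_j)^2+\frac14\sum_j\frac{j^2}{K^2}\,y_jy_{j+1}.
\end{equation}
For $J\le j\le K$, we have $|z_{j+1}-z_j|\le1/W\le4J/K$ and $1-\sigma_{j+1}/\sigma_j\le(2j+1)/(K+j+1)\le3j/K$. So
\[
|y_{j+1}-y_j|\le\frac{4J}K\,\sigma_{j+1}+\mathbf 1\{j>J\}\,\frac{3j}K\,\sigma_j .
\]
The right side of \eqref{eq:dirichlet} is thus $\lesssim\sum_{j>J}(j/K)^2\sigma_j^2$. Substituting into \eqref{eq:chi},
\[
\chi^2(\bar P_1\|\bar P_0)\lesssim\frac{t^2}V\sum_{j>J}\frac{j^2}{J^2}\,\sigma_j^2 .
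\]
By \eqref{eq:ell}, $\sigma_{j+1}^2\le e^{-2/V}\sigma_j^2$ for $j\ge J$. Also $\sigma_{J+1}^2<1/n$. Using \eqref{eq:scales} once more,
\[
\chi^2(\bar P_1\|\bar P_0)\lesssim\frac{t^2}{nV}\sum_{l\ge0}\Bigl(1+\frac{l+1}J\Bigr)^2e^{-2l/V}\lesssim\frac{t^2}n\Bigl(1+\frac{V^2}{J^2}\Bigr)\lesssim\frac{t^2}n .
\]
A small enough absolute constant $t$ makes this at most $1/(2n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Two kinds of prompts.}
Since $\Lambda C\ge\beta$, we have $M=M_0$. A \emph{hard} prompt with parameter $p$ has two responses. Their scores $(r,c)$ are $(R,-C)$ and $(-R,C)$, and their reference probabilities are $p$ and $1-p$. Its tilted cost at $\lambda=\Lambda$ is $C(1-2f(p))$.

A \emph{background} prompt has a parameter $\zeta$, drawn uniformly from $I$. It has two responses, with $r=0$, $c=\pm C$, and reference probabilities proportional to $e^{\pm\zeta C/\beta}$. Its tilted cost is $C\tanh((\zeta-\lambda)C/\beta)$. Per unit mass, background prompts contribute to $g''(\lambda)$ the amount
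\begin{equation}\label{eq:bg}
\frac C\Lambda\Bigl(\tanh\frac{(\Lambda-\lambda)C}\beta+\tanh\frac{\lambda C}\beta\Bigr)\in\Bigl[\frac{2C}{3\Lambda},\frac{2C}\Lambda\Bigr].
\end{equation}
Here we used that $\tanh$ is subadditive on $[0,\infty)$ and that $\tanh1>2/3$.

\textbf{The two instances.}
Take $P_0,P_1$ from Lemma~\ref{lem:priors}. In instance $b\in\{0,1\}$, a prompt is background with probability $\frac12$, and is otherwise hard with $p\sim P_b$. The dual $g_b$ satisfies $g_b''\ge C/(3\Lambda)\ge\mu$ on $I$. For any common budget, $g_1'(\Lambda)-g_0'(\Lambda)=C\Gamma$. Choose $\tau$ so that
\[
g_0'(\Lambda)=C\Gamma/2,\qquad g_1'(\Lambda)=3C\Gamma/2 .
\]
Then $g_b'(0)\le3C/10-C/3<0$, so both minimizers are interior. In particular $\tau$ is an expected cost, and so lies in $[-C,C]$. Both instances belong to $\mathcal P_\mu$.

\textbf{Indistinguishability.}
Given the number of responses with scores $(R,-C)$, the scores of a hard prompt are in uniformly random order. By convexity, data processing and $\mathrm{KL}\le\chi^2$, the laws $\PP_0,\PP_1$ of the score table satisfy
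\[
\mathrm{KL}(\PP_1\|\PP_0)\le N/(4n)=\tfrac14\log(1/\delta).
\]
The Bretagnolle--Huber inequality \citep[Lemma 2.6]{tsybakov} states that $\PP_0(\mathcal E^c)+\PP_1(\mathcal E)\ge\frac12e^{-\mathrm{KL}(\PP_1\|\PP_0)}$ for every event $\mathcal E$. Here the right side is at least $\frac12\delta^{1/4}>2\delta$. So for any disjoint sets $I_0,I_1\subset I$ and any rule,
\begin{equation}\label{eq:test}
\PP_b(\widehat\lambda\notin I_b)>\delta\quad\text{for some }b\in\{0,1\}.
\end{equation}

\textbf{Part (a).}
Since $P_1\le2P_0$, we have $g_1''\le2g_0''$. Hence $g_1'-2g_0'$ is nonincreasing, and on $I$ it is at least its value $C\Gamma/2$ at $\Lambda$. The sets $I_b=\{\lambda\in I:|g_b'(\lambda)|<C\Gamma/6\}$ are therefore disjoint. Now apply \eqref{eq:test} and $\Gamma\gtrsim\eps$.

\textbf{Part (b).}
It suffices to obtain each of the two terms on some instance. The first follows from (a), because $|g'(\lambda)|\le(C^2/\beta)|\lambda-\lambda^\star|$.

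For the second, use the laws on $\{0,1\}$ from the parametric case of Lemma~\ref{lem:priors}, with $\Gamma=\min\{1/(3\sqrt n),\mu\Lambda/(2C)\}$. Keep mass $\frac12$ on hard prompts. Give background prompts mass $3\mu\Lambda/(2C)\le\frac12$, and put the remaining mass on a prompt with $r=c=0$. Only background prompts have cost variance, so \eqref{eq:bg} gives $\mu\le g_b''\le3\mu$. Also $g_1'-g_0'\equiv C\Gamma$. Choose $\tau$ as before. Then $g_b'(0)\le3C\Gamma/2-\mu\Lambda<0$, so both instances lie in $\mathcal P_\mu$. Their minimizers are at least $C\Gamma/(3\mu)\gtrsim\min\{\Lambda,C/(\mu\sqrt n)\}$ apart. The divergence bound is unchanged, and \eqref{eq:test} finishes the proof.
\end{proof}

\section{Proof of Corollary~\ref{cor} and the Plug-in Bias}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor}]
\textbf{Part (i).}
Let $j_*=\sqrt{2KL}$ and $H_*=2j_*/\sqrt M=2\sqrt{K\log n/M}$. The hypothesis says that $\sqrt M\ge2L$. We must show that $\min\{\eta J,L\}$ and $\min\{H_*,L\}$ differ by $O(1)$.

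By \eqref{eq:J} and \eqref{eq:eta}, $\eta J\le(1+1/M)(H_*+1)$. This is $H_*+O(1)$ when $H_*\le L$, which gives one direction. For the other, if $K\le8L$, then $H_*\le4$ and there is nothing to prove. If $K>8L$, then $j_*<K/2$. For an integer $j\le j_*(1-L/K)$, equation \eqref{eq:ell} gives
\[
\ell_j\le\frac{j^2}{2K}\Bigl(1+\frac{j^2}{K^2}\Bigr)\le L\Bigl(1-\frac LK\Bigr)^2\Bigl(1+\frac{2L}K\Bigr)\le L .
\]
So $J\ge j_*(1-L/K)-1\ge j_*-L/2-1$, and $\eta J\ge H_*-(L+2)/\sqrt M\ge H_*-3/2$.

\textbf{Parts (ii) and (iii).}
If $n\ge4^K\ge\binom{2K}K$, then $J=K$, which proves (ii). In (iii), the bound $\eps\le\alpha$ requires $\eta J\ge\log(1/\alpha)$, and it is implied by $\eta J\ge\log(2/\alpha)$. By \eqref{eq:J} and \eqref{eq:eta}, $\eta J\asymp\min\{K,\sqrt{K\log n}\}/\sqrt M$. Solving for $K$ gives the claim.
\end{proof}

\paragraph{The plug-in bias.}
Let $M=M_0\ge4$, and take a hard prompt with $p=1/(M-1)$. Let $S$ count its responses with scores $(R,-C)$. At $\lambda=\Lambda$, the plug-in tilted cost is $C(1-2f(S/K))$. Put $Z=1+(M-1)S/K$, so that $f(S/K)=\frac M{M-1}(1-1/Z)$. The variable $Z$ has mean $2$, variance $v=(M-2)/K$, and third central moment $v(M-3)/K\le v^2$. By the Cauchy--Schwarz inequality,
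\[
\E\frac1Z-\frac12=\frac14\,\E\frac{(Z-2)^2}Z\ge\frac{v^2}{4\,\E[(Z-2)^2Z]}\ge\frac v{4(2+v)} .
\]
So the plug-in cost has bias at least $Cv/(4+2v)\gtrsim C\min\{1,M/K\}$.

\end{document}
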